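# The Price of User Choice in Location and Capacity Planning of Facilities with General Service-Time Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a service system can lose when customers go to the closest open facility instead of being assigned centrally. The facilities are M/G/1 queues on a metric network, and their locations and continuous capacities are optimized under both policies. For service times from a scale family, the worst-case ratio of the two optimal costs is exactly 2. More precisely, if the centrally optimal design spends $C$ on service and $T$ on travel, user choice adds at most $2\sqrt{T\min\{C,T\}}$. This is tight for all $C$ and $T$, even for M/M/1 facilities on a tree. For general location-scale service times with minimum capacities the ratio is below 2.314, while with maximum capacities it is unbounded. In the scale case, the user-choice problem has a 2.373-approximation algorithm and is NP-hard to approximate within 1.603, so it is harder to approximate than the central problem. If customers may choose any facility within $\beta$ times the closest distance, the worst-case ratio is exactly $1/(1-2^{-1/\beta})$.

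**Keywords:** Service system design; Closest assignment; M/G/1 queues; Worst-case analysis; Approximation algorithms.

# 1 Introduction

This paper concerns networks of congested service facilities whose designer chooses sites and capacities to minimize the sum of opening, service, waiting and travel costs. Berman and Krass (2015) classify such models according to who allocates the demand. Under *central authority* the designer does. Under *user choice* the customers do, most commonly by visiting the closest open facility.

Closest assignment is a standard assumption in congested location models; see, for example, Berman and Drezner (2007). Gerrard and Church (1996) and Espejo et al. (2012) study how to express it by linear constraints. This literature addresses how to solve the constrained problem. We ask how much the constraint can cost.

The question comes from Ahmadi-Javid, Berman and Hoseinpour (2018). They model each facility as an M/G/1 queue with a continuous capacity and a location-scale service time, and their formulation covers both policies. In their Toronto example, the central optimum sends about 90% of customers to the closest facility, which they take as evidence that the policies are strongly related. We call the ratio of the two optimal costs the *price of user choice*. To our knowledge, no constant bound on it has been proved, even for M/M/1 facilities.

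The closest results concern continuous network design, where Marcotte (1986) and Gairing et al. (2017) bound the cost of the best equilibrium design by that of the system optimum. They reduce capacities so that delays act as tolls. That tool is unavailable here, because customers who look only at distance ignore delays. The designer can redirect them only through the set of open facilities. For the analogous tool in routing, the removal of links, no constant approximation is possible with general latencies unless P = NP (Roughgarden, 2006).

Central problems with concave costs reduce to metric Uncapacitated Facility Location (UFL); see Jain et al. (2003) and Magnanti and Stratila (2012). The approximation threshold of UFL is now known to be $1.463\ldots$ (Guha & Khuller, 1999; OpenAI, 2026; Hajiaghayi et al., 2026). These reductions add unit service costs to the distances, so they do not preserve closest assignment.

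We prove the following results.

1- For scale-family service times the worst-case price of user choice is exactly 2, with a sharp refinement in terms of service and travel costs (Theorems 1 and 3).

2- For the full location-scale model with unbounded capacity intervals, the price is at most $2/(1-e^{-2})<2.314$ (Theorem 2).

3- In the scale case, the user-choice problem can be approximated within 2.373 and is NP-hard to approximate within 1.603 (Theorems 4 and 5).

4- The exact price is also found for approximately closest choices (Theorem 6). For M/M/1 customers who consider waiting as well as distance, it is below 1.451 (Theorem 7).

Section 2 defines the problem. Section 3 proves the upper bounds, and Section 4 constructs the worst-case networks. Section 5 treats computation, Section 6 considers other customer behavior, and Section 7 concludes.

# 2 Problem statement and mathematical modeling

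We use the model of Ahmadi-Javid et al. (2018). The candidate Service Facilities (SFs) $i\in I$ and the demand zones $j\in J$ lie in a metric space. Throughout, travel cost is proportional to distance, and units are chosen so that a trip costs $d(i,j)$. Zone $j$ generates Poisson demand at rate $\lambda_j>0$. SF $i$ has opening cost $ec_i\ge0$, cost $sc_i>0$ per unit of capacity, and waiting cost $wc_i>0$ per customer and time unit.

A *design* consists of a set $O$ of open SFs, an assignment $o:J\to O$, and capacities $\mu_i\in[m_i,M_i]$ for $i\in O$. The load of SF $i$ is $\Lambda_i=\sum_{j:o(j)=i}\lambda_j$, and its utilization $\rho_i=\Lambda_i/\mu_i$ must be below 1. If the service time has variance $v_i(\mu_i)$, the expected number of customers present is

$$WT_i=\rho_i+\frac{\big(1+\mu_i^2v_i(\mu_i)\big)\rho_i^2}{2(1-\rho_i)}. \tag{1}$$

For an idle SF we set $\rho_i=WT_i=0$. The cost of the design is the sum of

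$$E=\sum_{i\in O}ec_i,\quad C=\sum_{i\in O}sc_i\mu_i,\quad W=\sum_{i\in O}wc_iWT_i,\quad T=\sum_{j\in J}\lambda_jd(o(j),j).$$

Let $Z^{CA}$ be the minimum cost of a design. Let $Z^{UC}$ be the minimum cost of a *user-choice design*, in which each $o(j)$ is a closest open SF to $j$. The price of user choice is $Z^{UC}/Z^{CA}$. We consider two cases.

**Scale case.** The service time is $X_i/\mu_i$ for a fixed nonnegative random variable $X_i$ with mean 1 and variance $b_i$. Thus $v_i(\mu)=b_i/\mu^2$. Capacities are unrestricted: $m_i=0$ and $M_i=\infty$. This covers exponential service times, and gamma or lognormal service times of fixed shape.

**Location-scale case.** The service time is $\mu_i^{-1}+\sum_{l=0}^{L_i}\mu_i^{-l}\delta_{i,l}\varepsilon_{i,l}$, where the $\varepsilon_{i,l}$ are independent with mean 0 and variance 1. The lower bound $m_i$ is arbitrary and $M_i=\infty$. Service times must remain nonnegative as $\mu_i\to\infty$, so $\delta_{i,0}\varepsilon_{i,0}\ge0$, which forces $\delta_{i,0}=0$. Hence $\mu^2v_i(\mu)=\sum_{l\ge1}\delta_{i,l}^2\mu^{2-2l}$ is nonincreasing.

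In both cases the minima exist, because the cost of an SF with positive load tends to infinity as $\mu_i\downarrow\Lambda_i$ or $\mu_i\to\infty$.

Whenever we start from a given design, we first close its idle SFs. We then define the *unit cost* of $i\in O$ as $\sigma_i=sc_i/\rho_i$, so that $C=\sum_j\lambda_j\sigma_{o(j)}$.

**Lemma 1.** Suppose the load of $i\in O$ changes from $\Lambda_i$ to $\Lambda\ge0$. There is a feasible capacity for which its waiting cost does not increase and its service cost is $\sigma_i\Lambda$ in the scale case, or $\sigma_i\max\{\Lambda,\Lambda_i\}$ in the location-scale case.

**Proof.** In the scale case take capacity $\Lambda/\rho_i$, and note that (1) depends only on the utilization. In the location-scale case do the same if $\Lambda>\Lambda_i$, using that $\mu^2v_i(\mu)$ is nonincreasing. Otherwise keep the old capacity. ∎

# 3 Upper bounds on the price of user choice

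We close each SF that is too near a cheaper one, and average over the threshold that defines "too near". For a given design and $t>0$, put

$$O_t=\{i\in O:\ \sigma_i\le\sigma_k+t\,d(i,k)\ \text{ for all }k\in O\}. \tag{2}$$

These sets increase with $t$. For $t\ge0$, put

$$\phi_j(t)=\min_{k\in O}\{\sigma_k+t\,d(k,j)\}.$$

This is the classical $t$-Lipschitz lower envelope of the unit costs, evaluated at $j$. As a function of $t$ it is nonnegative, concave and piecewise linear.

**Lemma 2.** Each $O_t$ is nonempty. Let $\phi_j$ be differentiable at $t>0$, let $\beta\ge1$, and let $i\in O_t$ satisfy $d(i,j)\le\beta\min_{k\in O_t}d(k,j)$. Then

$$\sigma_i+d(i,j)\le\phi_j(t)+\beta(1+t)\phi_j'(t). \tag{3}$$

**Proof.** Let $k$ attain $\phi_j(t)$. If $\sigma_l+t\,d(k,l)<\sigma_k$ for some $l\in O$, the triangle inequality gives $\sigma_l+t\,d(l,j)<\phi_j(t)$, which is impossible. So $k\in O_t$.

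By differentiability, $d(k,j)=\phi_j'(t)$, and hence $d(i,j)\le\beta\phi_j'(t)$. Since $i\in O_t$,

$$\sigma_i\le\sigma_k+t\,d(k,j)+t\,d(i,j)=\phi_j(t)+t\,d(i,j).$$

These two inequalities give (3). ∎

For $\beta=1$, the right side of (3) is the derivative of $(1+t)\phi_j(t)$. This fact yields the main bound.

**Theorem 1.** Consider the scale case and a design with costs $E,C,W,T$.

(i) A user-choice design of cost at most $E+W+2(C+T)$ can be computed from it in polynomial time. In particular, $Z^{UC}\le2Z^{CA}$.

(ii) If the design is centrally optimal, then

$$Z^{UC}\le Z^{CA}+2\sqrt{T\min\{C,T\}}. \tag{4}$$

**Proof.** Open $O_t$, send each zone to a closest SF under any fixed tie-breaking rule, and set the capacities by Lemma 1. By Lemma 2, for all but finitely many $t$ this design costs at most

$$E+W+\sum_{j\in J}\lambda_j\frac{d}{dt}\big[(1+t)\phi_j(t)\big].$$

Average over $t\in(0,A]$. Since $\phi_j(0)\ge0$ and $\phi_j(A)\le\sigma_{o(j)}+A\,d(o(j),j)$, some $t$ gives cost at most

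$$E+W+\frac{1+A}{A}(C+AT)=E+W+C+T+\frac CA+AT. \tag{5}$$

Taking $A=1$ gives the bound in (i). There are at most $|O|$ distinct sets $O_t$, and they change only at values $(\sigma_i-\sigma_k)/d(i,k)$, so all of them can be tried.

If $C\le T$, then (4) follows from (5) with $A=\sqrt{C/T}$. For $C>T$, observe that optimality implies $O_1=O$. Indeed, if $\sigma_i>\sigma_k+d(i,k)$, moving all zones of $i$ to $k$ would reduce the cost by Lemma 1. Now keep all of $O$ open. If $i$ is closest to $j$, then

$$\sigma_i+d(i,j)\le\sigma_{o(j)}+d(i,o(j))+d(i,j)\le\sigma_{o(j)}+3d(o(j),j).$$

The cost therefore rises by at most $2T$. ∎

**Remark 1.** Formula (1) is used only through the fact that it depends on the utilization alone. Thus Theorem 1 also holds for M/G/$k$ facilities with fixed $k$ and adjustable speed. The factor 2 likewise holds for arbitrary nonnegative, nondecreasing concave facility costs: take $\sigma_i$ to be the slope of a supporting line at $\Lambda_i$, and treat its intercept as an opening cost.

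In the location-scale case, an SF that loses customers may be unable to shed capacity. A different averaging weight accounts for this.

**Theorem 2.** In the location-scale case, $Z^{UC}\le\dfrac{2}{1-e^{-2}}\,Z^{CA}$.

**Proof.** Start from an optimal design, open $O_t$ with closest assignment, and apply Lemma 1. Since $\max\{\Lambda,\Lambda_i\}\le\Lambda+\Lambda_i$, the cost is at most $E+W+\sum_j\lambda_jc_j(t)$. Here

$$c_j(t)=\sigma_i+d(i,j)+\sigma_{o(j)}\mathbf 1[o(j)\in O_t],$$

and $i$ is the SF chosen by $j$. We average with the density $p(t)=2e^{2t}/(e^2-1)$ on $[0,1]$, which satisfies $p'=2p$ and $(tp)'=(1+2t)p$.

Fix $j$, and write $\sigma=\sigma_{o(j)}$ and $D=d(o(j),j)$. Let $t_0$ be the infimum of the $t\in(0,1]$ with $o(j)\in O_t$, or $t_0=1$ if there are none.

For $t>t_0$ we have $d(i,j)\le D$, and (2) gives $\sigma_i\le\sigma+2tD$. Therefore

$$p(t)c_j(t)\le p(t)\big(2\sigma+(1+2t)D\big)=\frac{d}{dt}\big[p(t)(\sigma+tD)\big]. \tag{6}$$

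Suppose $t_0>0$. For almost all $t<t_0$, Lemma 2 gives $c_j\le((1+t)\phi_j)'$. By concavity, $g(t)=\phi_j(t)-t\phi_j(t_0)/t_0$ is nonnegative on $[0,t_0]$ and vanishes at $t_0$. Integration by parts gives

$$\int_0^{t_0}p\,\big((1+t)g\big)'dt=-p(0)g(0)-\int_0^{t_0}(1+t)\,p'g\,dt\le0.$$

Consequently,

$$\int_0^{t_0}p\,c_j\,dt\le\frac{\phi_j(t_0)}{t_0}\int_0^{t_0}(1+2t)p\,dt=p(t_0)\phi_j(t_0)\le p(t_0)(\sigma+t_0D).$$

The resulting bound is trivial if $t_0=0$. Adding the integral of (6) over $[t_0,1]$ gives $\int_0^1p\,c_j\,dt\le p(1)(\sigma+D)$. Sum over the zones with weights $\lambda_j$, and use $p(1)=2/(1-e^{-2})$. ∎

**Remark 2.** No constant bound holds when $M_i<\infty$. Place two zones of rate 1 at one point, and two M/M/1 sites at distances 1 and 2 from it. Let $ec_i=0$, $sc_i=wc_i=1$ and $M_i=2+\epsilon$. Separating the zones, with capacity 2 at each site, costs 9. Under user choice they share an SF, and the waiting cost is at least $2/\epsilon$.

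# 4 Worst-case networks

It suffices to construct *linear instances*, in which SF $i$ has an opening cost and a constant unit cost $s_i\ge0$, and zone $j$ *pays* $\lambda_j(s_i+d(i,j))$ when assigned to $i$. To convert one, take M/M/1 facilities with $sc_i=s_i+\eta$ and $wc_i=\eta$. The best capacity for load $\Lambda$ is $\Lambda+\sqrt{wc_i\Lambda/sc_i}$ (Castillo et al., 2009). The service and waiting costs are then

$$sc_i\Lambda+\sqrt{sc_iwc_i\Lambda}\qquad\text{and}\qquad\sqrt{sc_iwc_i\Lambda}. \tag{7}$$

As $\eta\to0$, these tend to $s_i\Lambda$ and 0, with error $O(\sqrt\eta)$.

## 4.1 A binomial tree

We choose demands so that the gain from opening an SF is offset by the extra cost of the zone that it attracts. The parameter $\beta$ below equals 1 except in Section 6.

Fix $\beta\ge1$, $0<a<1$ and a positive integer $K$. Put $h_0=1$, and for $1\le k\le K$ put

$$a_k=\frac{ka}{K},\qquad h_k=\beta+(1+\beta)a_k,\qquad q_k=\frac{h_k-h_{k-1}}{h_{k-1}-a_k}>0. \tag{8}$$

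The nodes of the tree are the subsets $u$ of $\{1,\dots,K\}$. The *type* of $u$ is $\tau(u)=\min u$, and the root $\emptyset$ has type $K+1$. The children of $u$ are the sets $u\cup\{k\}$ with $k<\tau(u)$. Let $r_u=(1+\beta)^{|u|}$ and $\omega_u=\prod_{k\in u}q_k$. The data are as follows.

- Each edge from $u$ to a child has length $\beta r_u$.
- Each node $u$ has a zone of rate $\omega_u/r_u$.
- Each node $u\ne\emptyset$ has an SF with no opening cost and unit cost $s_u=r_ua_{\tau(u)}$.

The tree meets the rest of the network only at its root. SFs elsewhere are called *outside* SFs.

The distance from $u$ to an ancestor $z$ is $r_u-r_z$. Suppose a node $v$ is neither $u$ nor an ancestor of $u$. With $z$ the last common node of their paths from the root,

$$d(u,v)\ge r_u-r_z+\beta r_z\ge r_u. \tag{9}$$

Define

$$U_0=0,\qquad U_k=U_{k-1}+q_k(a_k+U_{k-1}),\qquad V_k=h_k+U_k.$$

If every non-root zone is served at its own node, induction shows that the subtree of a non-root node $u$ of type $k$ pays $\omega_u(a_k+U_{k-1})$. All non-root zones together then pay $U_K$.

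By (8), $V_k=(1+q_k)V_{k-1}$, and $V_0=1$. As $K\to\infty$ we have $1+q_1\to\beta$, and uniformly for $k\ge2$,

$$q_k=\frac{1+\beta}{\beta}\cdot\frac{a/K}{1+a_k}+O(K^{-2}).$$

Taking logarithms gives a Riemann sum, so

$$V_K\to\beta(1+a)^{1+1/\beta}. \tag{10}$$

For $\beta=1$, this means $V_K\to(1+a)^2$ and $U_K\to a^2$.

Given the open SFs, call a node *exposed* if neither it nor any of its ancestors has an open SF. The root is always exposed. Consider the following property of an assignment.

**(P)** Each exposed node that has an open child is assigned to its open child of largest type.

**Lemma 3.** Suppose all outside SFs are at distance at least $a$ from the root.

(i) Each non-root zone pays strictly less at its own SF than at any other.

(ii) If all open outside SFs are at distance at least 1 from the root and (P) holds, the zones of the tree pay at least $V_K$ in total.

**Proof.** (i) For a non-root ancestor $v$ of $u$, we have $r_v<r_u$ and $\tau(v)>\tau(u)$. Hence

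$$d(u,v)+s_v-s_u=r_u(1-a_{\tau(u)})-r_v(1-a_{\tau(v)})>0.$$

Every other SF in the tree is at distance at least $r_u>s_u$, by (9). Every outside SF is at distance at least $r_u-1+a>r_ua\ge s_u$.

(ii) We show by induction on $k$ that the subtree of an exposed node $u$ of type $k$ pays at least $\omega_uV_{k-1}$. Let $l$ be the largest type of an open child of $u$, with $l=0$ if there is none.

Zone $u$ pays at least $\omega_uh_l$. For $l\ge1$ this follows from (P). For $l=0$ it holds because every open SF is at distance at least $r_u$. This also settles the base case $k=1$.

By (i), the subtree of a child of type $n\le l$ pays at least $\omega_uq_n(a_n+U_{n-1})$. A child of type $n>l$ is exposed. By induction and (8), its subtree pays at least

$$\omega_uq_n(h_{n-1}+U_{n-1})=\omega_uq_n(a_n+U_{n-1})+\omega_u(h_n-h_{n-1}).$$

The total is at least $\omega_u(h_l+U_{k-1}+h_{k-1}-h_l)=\omega_uV_{k-1}$. Apply this to the root. ∎

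The designer may break ties in the definition of $Z^{UC}$. The next lemma shows that this does not help.

**Lemma 4.** Let $\beta=1$. The tree edges can be shortened by arbitrarily small amounts so that every closest assignment satisfies (P) whenever all open outside SFs are at distance at least 1 from the root.

**Proof.** Number the edges by increasing depth, and at equal depth by increasing type of the child. Shorten the $n$th edge by $2^n\epsilon$, which is more than all earlier edges lose together.

Let $u$ be exposed, and let $v$ be its open child of largest type. Originally $d(u,v)=r_u$, and no open SF was closer. By (9), the only possible ties were children of $u$, children of ancestors of $u$, and outside SFs. All tree edges on the paths from $u$ to these competitors precede the edge $uv$. For small $\epsilon$, therefore, $v$ is the unique closest open SF. ∎

## 4.2 Tightness

**Theorem 3.** For all $C_0,T_0>0$, there is a sequence of M/M/1 instances on trees, without opening costs, whose centrally optimal designs satisfy $(C,W,T)\to(C_0,0,T_0)$ and for which

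$$Z^{UC}\to C_0+T_0+2\sqrt{T_0\min\{C_0,T_0\}}.$$

Taking $C_0=T_0$, the supremum of the price of user choice in the scale case is exactly 2.

**Proof.** By scaling the demand rates, assume $T_0=1$. Take the tree with $\beta=1$. Attach one outside SF, the *hub*, at distance 1 from the root, with zero opening and unit costs.

The root zone pays 1 at the hub and more elsewhere. With Lemma 3(i), this shows that the optimal assignment is unique, with service cost $U_K$ and travel cost 1. It remains the optimal assignment after the perturbation of Lemma 4 and the conversion (7), if $\epsilon$ and $\eta$ are small. By Lemmas 3 and 4, every user-choice design costs at least $V_K-O(\epsilon)$.

If $C_0<1$, take $a=\sqrt{C_0}$ and let $K\to\infty$, with $\epsilon$ and $\eta$ tending to zero fast enough. Then $(C,W,T)\to(a^2,0,1)$ and $\liminf Z^{UC}\ge(1+a)^2$, by (10).

If $C_0\ge1$, add $(C_0-a^2)/\sum_j\lambda_j$ to every unit cost. This adds $C_0-a^2$ to the service cost of every assignment in the linear instance. Proceed as before and then let $a\to1$, which gives $\liminf Z^{UC}\ge C_0+3$.

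In both cases (4) supplies the matching upper bound. ∎

**Remark 3.** For $C_0<1$, one can add a zone of arbitrarily large rate at the hub without changing the central optimum of the linear instance. So the price can approach 2 while the central optimum sends almost all customers to their closest SF. A high share of closest assignments does not by itself make the two optimal costs close.

# 5 Solution algorithm and hardness

This section treats the scale case with rational data.

## 5.1 An approximation algorithm

We use the following result of Byrka and Aardal (2010). For every $\gamma\ge1.678$, metric UFL has a randomized polynomial-time algorithm with expected cost at most $\gamma F^*+(1+2e^{-\gamma})D^*$. Here $F^*$ and $D^*$ are the opening and connection costs of any feasible solution. As usual in UFL, the analysis allows weighted clients.

**Theorem 4.** A randomized polynomial-time algorithm finds a user-choice design of expected cost at most $2.373\,Z^{CA}$, and hence at most $2.373\,Z^{UC}$.

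**Proof.** We first linearize, as in Magnanti and Stratila (2012). Let $Z_0$ be the cost of serving all zones at one SF with utilization $1/2$. In an optimal design, $1/\rho_i\le B:=Z_0/(\min_i sc_i\min_j\lambda_j)$.

Let $\epsilon=10^{-5}$. Create a copy $(i,\rho)$ of SF $i$ for each $\rho=(1+\epsilon)^{-n}$ with $1\le n\le\lceil\log_{1+\epsilon}B\rceil$. Attach it to $i$ by a pendant edge of length $sc_i/\rho$, and give it the opening cost

$$ec_i+wc_i\Big(\rho+\frac{(1+b_i)\rho^2}{2(1-\rho)}\Big).$$

This is a metric UFL instance of polynomial size.

Rounding the optimal utilizations down to this grid gives a UFL solution with $F^*+D^*\le(1+\epsilon)Z^{CA}$. Conversely, a UFL solution with costs $F,D$ gives a design with $E+W\le F$ and $C+T\le D$: at each site, keep only the open copy with the largest $\rho$.

Run the algorithm of Byrka and Aardal with all distances doubled and $\gamma=2.3729$. Since $2+4e^{-\gamma}\le\gamma$, the expectation of $F+2D$ is at most $\gamma(F^*+D^*)\le2.373\,Z^{CA}$. Finally, apply Theorem 1(i). ∎

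## 5.2 A lower bound on approximability

The reduction above shows that the central problem inherits the approximation factors of UFL, up to $1+\epsilon$. These are well below 1.6, so the next theorem separates the two problems. Its proof inserts our trees into the reduction of Guha and Khuller (1999).

**Theorem 5.** Let $\gamma^*=1.6035\ldots$ solve $\gamma^*=1+3e^{-\gamma^*}$. Unless P = NP, no polynomial-time algorithm finds a user-choice design of cost at most $R\,Z^{UC}$ for a constant $R<\gamma^*$, even with M/M/1 facilities.

**Proof.** For every $\epsilon>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\epsilon)\ln N$ (Dinur & Steurer, 2014). We show that such an algorithm would give a better factor.

Take the tree with $\beta=1$ and $a=1/3$. Put $c=1/3+U_K$ and $\Delta=V_K/c-1$. By (10), $c\to4/9$ and $V_K\to16/9$, so $\Delta\to3$. Fix $K$ so that the solution $\gamma$ of $\gamma=1+\Delta e^{-\gamma}$ exceeds $R$. Then fix $R'>R$ and $\theta>1$ with $\theta R'<\gamma$.

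Let $\kappa$ be the size of an optimal cover; we try all its possible values. Suppose $n$ elements remain uncovered. Create a point for each set and each of these elements. A set and an element are at distance $1/3$ if the set contains the element, and at distance 1 otherwise. Two sets, or two elements, are at distance $2/3$. Each set has an SF with unit cost 0 and opening cost $(\gamma-1)cn/\kappa$. Each element is the root of its own copy of the tree.

Apply Lemma 4 and (7). The resulting relative errors can be made smaller than any fixed constant using numbers of polynomial length, and we absorb them by replacing $R$ with $R'$.

Opening an optimal cover and all tree SFs gives a user-choice design of cost $(\gamma-1)cn+cn=\gamma cn$. Suppose the algorithm opens $x\kappa$ sets and leaves a fraction $y$ of the $n$ elements uncovered. By Lemma 3, each tree pays at least $c$, and each tree of an uncovered element pays at least $V_K=c(1+\Delta)$. Hence

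$$(\gamma-1)x+1+\Delta y\le R'\gamma. \tag{11}$$

We claim that $y<e^{-\theta x}$. Otherwise, multiplying (11) by $\theta$ gives

$$\gamma^2>\theta R'\gamma\ge(\gamma-1)\theta x+1+\Delta e^{-\theta x}.$$

But the convex function $(\gamma-1)z+1+\Delta e^{-z}$ has minimum value $\gamma^2$, attained at $z=\gamma$. This proves the claim.

Add the opened sets to the cover and repeat. Each round covers at least one element, since $y<1$. At least one element remains before the last round, so the values of $x$ in the earlier rounds sum to at most $(\ln N)/\theta$. In the last round $x=O(1)$, by (11). The cover therefore has at most $\kappa((\ln N)/\theta+O(1))$ sets, which implies P = NP. ∎

# 6 Extensions to other customer behavior

Customers may prefer a somewhat more distant SF. A *$\beta$-close rule* specifies, for every open set and zone, an open SF within $\beta$ times the closest distance. For example, customers follow such a rule if they minimize distance divided by an attractiveness score in $[1,\beta]$. The designer knows the rule.

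**Theorem 6.** Let $\beta\ge1$. Over all scale-case instances and $\beta$-close rules, the supremum of the optimal cost under the rule, divided by $Z^{CA}$, is $1/(1-2^{-1/\beta})$.

**Proof.** Repeat the proof of Theorem 1(i) with the density

$$p(t)=\frac{(1+t)^{1/\beta-1}}{\beta(2^{1/\beta}-1)},\qquad 0\le t\le1.$$

The average of the right side of (3) is

$$\frac{\big[(1+t)^{1/\beta}\phi_j(t)\big]_0^1}{2^{1/\beta}-1}\le\frac{\sigma_{o(j)}+d(o(j),j)}{1-2^{-1/\beta}},$$

which gives the upper bound.

For the lower bound, attach the hub of Theorem 3 to the tree with parameter $\beta$. An exposed node $u$ is at distance at least $r_u$ from every open SF and at distance $\beta r_u$ from its children. So some $\beta$-close rule always satisfies (P), and every design under this rule costs at least $V_K$.

The central optimum is at most $1+U_K=1+V_K-h_K$. Let $K\to\infty$ and then $a\to1$. By (10), the two bounds tend to $2\beta\,2^{1/\beta}$ and $2\beta(2^{1/\beta}-1)$. The conversion (7) completes the proof. ∎

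Customers may also take congestion into account. With M/M/1 facilities, call a design an *equilibrium design* if each zone uses an open SF that minimizes $d(i,j)+w_i$, where $w_i=wc_i/(\mu_i-\Lambda_i)$ is the waiting cost per customer. Delays can now act as tolls, as in Marcotte (1986). Combining that idea with the triangle inequality gives a bound well below 2.

**Theorem 7.** For M/M/1 facilities with unrestricted capacities, some equilibrium design costs at most $\frac{2e+1}{2e-1}Z^{CA}<1.451\,Z^{CA}$.

**Proof.** For any assignment, any values $w_i>0$ are realized by $\mu_i=\Lambda_i+wc_i/w_i$. The cost is then

$$\sum_{i\in O}\Big(ec_i+\frac{sc_i\,wc_i}{w_i}\Big)+\sum_{j\in J}\lambda_j\big(d(o(j),j)+w_{o(j)}+sc_{o(j)}\big). \tag{12}$$

Fix an optimal design. Moving all zones of $i$ to $k$ cannot reduce (12), so

$$sc_i+w_i\le sc_k+w_k+d(i,k),\qquad i,k\in O. \tag{13}$$

For $t\in[0,1]$, replace $w_i$ by $w_i+t\,sc_i$, and assign each zone $j$ to an SF attaining

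$$\psi_j(t)=\min_{i\in O}\{d(i,j)+w_i+t\,sc_i\}.$$

This gives an equilibrium design, and the first sum in (12) does not increase.

For almost all $t$, zone $j$ contributes $\psi_j(t)+\psi_j'(t)$ per unit of demand to the second sum. For the SF $i$ chosen at $t=0$, apply (13) with $k$ attaining $\psi_j(1)$. This gives $sc_i\le\psi_j(1)+\psi_j(0)$, so the contribution at $t=0$ is at most $2\psi_j(0)+\psi_j(1)$.

Give $t=0$ probability $1/(2e-1)$, and use the density $2e^t/(2e-1)$ on $(0,1]$. The average contribution is at most

$$\frac{2\psi_j(0)+\psi_j(1)+2\big(e\psi_j(1)-\psi_j(0)\big)}{2e-1}=\frac{2e+1}{2e-1}\psi_j(1).$$

Finally, $\psi_j(1)$ is at most the contribution of $j$ in the optimal design. ∎

# 7 Concluding remarks

When capacities can be scaled freely, letting customers use the closest facility at most doubles the optimal cost, whatever the shape of the service-time distribution. The bound is achieved by closing some facilities of the central optimum and resizing the others, and it cannot be improved even on trees.

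The constants in Theorems 1, 3 and 6 are exact. Three others remain undetermined. The worst-case price in the location-scale case lies between 2 and $2/(1-e^{-2})$. The best polynomial-time factor in the scale case lies between 1.603 and 2.373, under standard complexity assumptions. We also do not know whether the bound of Theorem 7 is tight. It would be useful to find the worst-case price in the Euclidean plane, where our upper bounds apply but our trees do not embed.
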